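\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Shift}{Shift}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nE}[1]{\|#1\|_{\E}}
\allowdisplaybreaks

\title{Optimal Linear Speedup in Federated Bilevel Learning\\ without Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
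\maketitle

\begin{abstract}
Linear speedup in federated bilevel optimization with sampled clients is known under a uniform bound on the dissimilarity of the client gradients. This bound fails as soon as two clients have quadratic lower-level losses with different Hessians. We remove it and determine the resulting complexity. Let $\kappa$ be the lower-level condition number, $L$ the standard smoothness bound of the hyper-objective $\Phi$, and $\Delta$ the initial gap. With $n$ stateless clients per round, our algorithm FedDRT reaches $\E\|\nabla\Phi\|^2\le\epsilon$ in $\cO(\kappa L^2\Delta^2/(n\epsilon^2))$ rounds, plus terms of order $1/\epsilon$. The total number of clients does not appear, and heterogeneity enters only through its value at the starting point. If the individual lower-level losses may be nonconvex, the factor $\kappa$ becomes $\kappa^2$. For large client populations, both leading terms are optimal up to universal constants, even among algorithms that download the entire loss functions of the clients they contact. In the usual normalization they are $\Theta(\kappa^7/(n\epsilon^2))$ and $\Theta(\kappa^8/(n\epsilon^2))$, for rounds and for samples. FedMBO uses $\cO(\kappa^9/(n\epsilon^2))$ samples and requires the dissimilarity bound.
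\end{abstract}

\section{Introduction}

In cross-device federated learning, a server trains a model with a very large population of clients. Only a few clients are available in each round, their data differ, and most of them are never seen twice. When the task is to tune hyperparameters or to learn a shared representation, one optimization problem is nested inside another:
\begin{align}\label{objective}
\min_{x\in\R^{d_x}}\ \Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^{d_y}}g(x,y),
\qquad f=\frac1m\sum_{i=1}^m f_i,\quad g=\frac1m\sum_{i=1}^m g_i .
\end{align}
Client $i$ holds $f_i=\E f_i(\cdot\,;\xi)$ and $g_i=\E g_i(\cdot\,;\zeta)$. The function $g$ is strongly convex in $y$ with condition number $\kappa$.

Huang, Zhang and Ji~\cite{huang} proved that linear speedup is possible for \eqref{objective} when $n$ of the $m$ clients take part in each round. After $K$ outer iterations, their algorithm FedMBO has mean squared hypergradient $\cO(\kappa^{5/2}/\sqrt{nK}+\kappa^3/K+\kappa^{7/2}\sqrt n/K^{3/2})$. Each iteration uses order $\kappa^4$ samples per participating client, so the sample complexity is $\cO(\kappa^9\epsilon^{-2}/n)$. The theorem relies on their Assumption~5,
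\begin{equation}\label{eq:bh}
\|\nabla g_i(x,y)-\nabla g(x,y)\|\le\sigma_g\qquad\text{for all } i,x,y .
\end{equation}
This condition excludes basic forms of non-i.i.d.\ data. For quadratic losses it forces all clients to have the same Hessian, which in ridge regression means the same second-moment matrix of the features. The methods we know of that avoid such a condition repeatedly involve all $m$ clients (Table~\ref{tab}). This leads to the following question.
\begin{itemize}
\item \emph{With no uniform bound on heterogeneity, is linear speedup possible at a cost independent of the population size, and what is the optimal cost?}
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Leading terms of the sample complexity per participating client. The dependence on $\kappa$ is suppressed for FedNest and SimFBO. The SICBO entry is a total number of exact component gradients. The lower bounds for FedDRT hold for large $m$.}\label{tab}
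\vskip 0.1in
\begin{tabular}{lccc}
\toprule
Algorithm & Sample complexity & Avoids full passes & Unbounded heterogeneity\\
\midrule
FedNest \cite{fednest} & $\cO(\epsilon^{-2})$ & no & yes\\
SICBO \cite{sicbo} & $\widetilde\cO(m+\sqrt m\,\kappa^{7/2}\epsilon^{-1})$ & no & yes\\
FedMBO \cite{huang} & $\cO(\kappa^9\epsilon^{-2}n^{-1})$ & yes & no\\
SimFBO \cite{simfbo} & $\cO(\epsilon^{-2}n^{-1})$ & yes & no\\
FedDRT, each $g_i$ convex in $y$ & $\Theta(\kappa^7\epsilon^{-2}n^{-1})$ & yes & yes\\
FedDRT, $g_i$ possibly nonconvex & $\Theta(\kappa^8\epsilon^{-2}n^{-1})$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Our contributions.} We answer both parts of the question. Write $T=L\Delta/\epsilon$, the order of the number of steps that exact gradient descent takes on $\Phi$.
\begin{itemize}
\item We propose Federated Dyadic Residual Tracking (FedDRT). Without \eqref{eq:bh}, the leading term of its round complexity is $\chi T^2/n$. Here $\chi=\kappa$ if every $g_i$ is convex in $y$, and $\chi=\kappa^2$ otherwise (Theorem~\ref{thm:upper}). The upper-level gradients may also differ without bound across clients.
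\item We prove that every algorithm must contact $\Omega(\min\{m,\chi T^2\})$ clients (Theorem~\ref{thm:lower}). For large $m$ and small $\epsilon$, this matches the upper bound in every parameter. It holds with $d_x=1$, $d_y=2$, identical upper-level losses and no sampling noise.
\item Under Assumptions 1--4 of \cite{huang}, and without their Assumption~5, the leading term of the sample complexity is $\kappa^7\epsilon^{-2}/n$. If the uniform variance bound on the lower-level stochastic gradients is dropped too, it is $\kappa^8\epsilon^{-2}/n$, which is again optimal. When all five assumptions hold, FedDRT needs only $\cO(\epsilon^{-3/2}/n+\epsilon^{-1})$ rounds, compared with $\widetilde\cO(\epsilon^{-2}/n+\epsilon^{-1})$ for FedMBO (Corollary~\ref{cor}).
\end{itemize}

\subsection{Related Work}
All rates below are converted to the criterion $\E\|\nabla\Phi\|^2\le\epsilon$.

\vspace{0.15cm}\noindent\textbf{Bilevel optimization approaches}: Non-asymptotic guarantees for implicit differentiation were developed in \cite{ghadimi,ji,alset}. For stochastic Hessian-vector oracles with bounded variance, Chen, Ji and Zhang~\cite{cjz} record the upper bound $\widetilde\cO(\kappa^9\epsilon^{-2})$ and prove the lower bound $\Omega(\kappa^4\epsilon^{-2})$. The preprint \cite{ssaid} announced $\cO(\kappa^7\epsilon^{-2})$ on a single machine, also with bounded noise. With gradient oracles alone the complexity is $\Theta(\kappa^{11}\epsilon^{-3})$~\cite{pan}. These upper bounds do not cover our setting, where the variance caused by client sampling is unbounded.

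The closest algorithm is SICBO of Zhou and Niu~\cite{sicbo}, for finite sums with exact gradients and strongly convex components. It needs no heterogeneity bound, but it makes periodic full passes. It tracks three fields by sampled corrections and uses co-coercivity to reduce the dependence on $\kappa$; our analysis uses both ideas. In its setting, its bound is smaller than ours when $m\ll\kappa^7\epsilon^{-2}$.

\vspace{0.15cm}\noindent\textbf{Federated learning and unbounded variance}: For single-level problems, SCAFFOLD~\cite{scaffold} handles arbitrary heterogeneity using client states, at a cost that depends on $m$. Mime~\cite{mime} applies variance reduction across stateless clients under bounded dissimilarity. When the variance grows quadratically with the distance from the starting point, Fazla et al.~\cite{fazla} show that the single-level oracle complexity is $\Theta(\epsilon^{-3})$ in general and $\Theta(\epsilon^{-2})$ under mean-square smoothness; see also \cite{upadhyay}. Our lower bound uses their device of forcing a journey of length $\Delta/\sqrt\epsilon$. They place a high-dimensional zero-chain at its end, whereas we place a scalar estimation problem in the lower level. Their upper bounds require unbiased gradients, which are unavailable for \eqref{objective}.

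\vspace{0.15cm}\noindent\textbf{Distributed bilevel optimization}: FedNest~\cite{fednest} uses full participation. FedBiOAcc~\cite{fedbioacc} obtains a faster rate under additional smoothness and heterogeneity conditions. SimFBO~\cite{simfbo} is a single-loop method with client sampling. It assumes one more order of smoothness, and its dissimilarity condition implies a uniform bound along $y^*(x)$. Decentralized methods can dispense with heterogeneity bounds~\cite{zhang,sparkle}, but every node keeps a state and works in every round.

\section{Definitions and Assumptions}

We write $z=(x,y)$ and use the operator norm for matrices. For a random vector $X$, let $\nE{X}=(\E\|X\|^2)^{1/2}$. For vectors $u_1,\dots,u_m$ with mean $\bar u$, let $\rms(u_i)=(\frac1m\sum_i\|u_i\|^2)^{1/2}$ and $\sd(u_i)=\rms(u_i-\bar u)$. All problem constants below are positive.

\begin{definition}
A random output $\hat x$ is an $\epsilon$-accurate stationary point if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.
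\end{definition}

\begin{definition}
In one \emph{round}, the server draws $n$ clients independently and uniformly. It sends them a constant number of vectors, and each returns one vector computed from a fresh local batch. The \emph{sample complexity} is the sum of the local batch sizes over the rounds, that is, $1/n$ times the total number of samples $(\xi,\zeta)$.
\end{definition}

\begin{assum}[Lipschitz properties]\label{a:lip}
For every $i$, the maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz with constants $\ell_{f,1}$, $\ell$ and $\ell_{g,2}$. For every $x$, we have $\|\nabla_yf(x,y^*(x))\|\le\ell_{f,0}$. The starting point satisfies $\Phi(x^0)-\inf\Phi\le\Delta$.
\end{assum}

\begin{assum}[Strong convexity on average]\label{a:sc}
The average $g(x,\cdot)$ is $\mu$-strongly convex for every $x$. We put $\kappa=\ell/\mu$. We put $\chi=\kappa$ if all $g_i(x,\cdot)$ are convex, and $\chi=\kappa^2$ if this is not assumed.
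\end{assum}

\begin{assum}[Local samples]\label{a:noise}
The losses $g_i(\cdot\,;\zeta)$ are twice continuously differentiable. The derivatives $\nabla f_i(z;\xi)$, $\nabla g_i(z;\zeta)$ and $\nabla^2g_i(z;\zeta)$ are unbiased, with mean squared errors at most $\sigma_f^2$, $\sigma_{g,1}^2$ and $\sigma_{g,2}^2$. The value $\sigma_{g,1}=\infty$ is allowed. At the single point $z=(x^0,y^*(x^0))$, the variance of $\nabla_yg_i(z;\zeta)$ is at most $\sigma_{g,0}^2<\infty$.
\end{assum}

The analysis in \cite{huang} additionally requires \eqref{eq:bh}, Lipschitz continuity of every $f_i$, strong convexity of every $g_i$, and $\sigma_{g,1}<\infty$. We use the constants
\[
\Lambda=\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu},\quad L=4\kappa^2\Lambda,\quad c_1=\frac{2\kappa\Lambda}{\mu},\quad c_2=\kappa,\quad \nu=\frac{\sigma_{g,2}}{\mu},\quad \tilde\sigma=\kappa(\sigma_f+\nu\ell_{f,0}).
\]

\section{Algorithms}

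The starting point is the implicit differentiation formula.
\begin{lemma}[\cite{ghadimi}, Lemma 2.1]\label{le:implicit}
Under Assumptions~\ref{a:lip} and~\ref{a:sc}, $\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x)$, where $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$ and all derivatives are evaluated at $(x,y^*(x))$.
\end{lemma}

As in \cite{arbel,soba}, we treat $v$ as a third variable. For $w=(x,y,v)$ define
\[
F_i^1(w)=c_1\nabla_yg_i(z),\qquad F_i^2(w)=c_2\big(\nabla^2_{yy}g_i(z)v-\nabla_yf_i(z)\big),\qquad F_i^3(w)=\nabla_xf_i(z)-\nabla^2_{xy}g_i(z)v .
\]
Let $F^a=\frac1m\sum_iF_i^a$, and let $F_i^a(w;\xi,\zeta)$ be the sample version of $F_i^a$. At $w^*(x)=(x,y^*(x),v^*(x))$ we have $(F^1,F^2,F^3)=(0,0,\nabla\Phi(x))$. We call $F^1$ and $F^2$ the residuals. The heterogeneity at $x$ is
\begin{equation}\label{eq:Gamma}
\Gamma(x):=\max_{a\in\{1,2,3\}}\sd\big(F_i^a(w^*(x))\big)\le c_1\sd(\nabla_yg_i)+\kappa\sd(\nabla f_i)+\kappa^2\ell_{f,0},
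\end{equation}
where the gradients are evaluated at $(x,y^*(x))$.

The difficulty is that $\Gamma$ can grow linearly, while the iterates may have to travel a distance of order $\epsilon^{-1/2}$. A single direct estimate of the residuals then takes order $\epsilon^{-2}$ clients, which is the whole budget. We therefore estimate the residuals directly only at $x^0$. Afterwards we estimate how much they have changed, and we move $y$ and $v$ to cancel the change.

All communication goes through one estimator, $\Diff^a(w,\bar w;b,M)$, with real parameters $b,M>0$. It runs $\lceil b/n\rceil$ rounds and so draws $b'=n\lceil b/n\rceil$ clients. Each averages $F_i^a(w;\xi,\zeta)-F_i^a(\bar w;\xi,\zeta)$ over $\lceil M/b'\rceil$ fresh samples, and the server averages the replies. We allow $\bar w=\varnothing$, with the convention that every map vanishes there.

Given the past, the estimator is unbiased for $F^a(w)-F^a(\bar w)$. By the law of total variance, its variance is at most
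\begin{equation}\label{eq:var}
\mathsf A^2/b+\mathsf D^2/M .
\end{equation}
Here $\mathsf A=\sd(F_i^a(w)-F_i^a(\bar w))$, and $\mathsf D^2$ is the largest variance of one sample difference within a client.

\subsection{Accelerated Minibatch SGD for Lower-level Updates}

Fix $a\in\{1,2\}$. The \emph{active block} $u$ of $w$ is $y$ if $a=1$ and $v$ if $a=2$. Let $w[u']$ be $w$ with its active block replaced by $u'$. The routine $\Shift^a(w,\rho)$ moves $u$ so that $F^a$ changes by approximately $-\rho$. It is Nesterov's method~\cite{nesterov} with sampled differences. Put $\theta=\kappa^{-1/2}$ and $u_0=q_0=u$, and iterate
\begin{align*}
p_t&=\frac{u_t+\theta q_t}{1+\theta}, &
\hat g_t&=\frac{1}{c_a}\Big(\rho+\Diff^a\big(w[p_t],w;\,768\kappa^{5/2},\,768\sqrt\kappa\,\nu^2\big)\Big),\\
u_{t+1}&=p_t-\hat g_t/\ell, & q_{t+1}&=(1-\theta)q_t+\theta p_t-\theta\hat g_t/\mu .
\end{align*}
The routine returns $w[u_I]$, where $I=\lceil\sqrt\kappa\ln(64\kappa)\rceil$. Its cost depends on neither $\epsilon$ nor $\Gamma$. We alternate it with measurements of geometrically increasing accuracy, as in streaming SVRG~\cite{frostig}.

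\subsection{Federated Hypergradient Procedure}

Recursive estimators such as SARAH~\cite{sarah} and SPIDER~\cite{spider} compare each iterate with the preceding one. Here that would accumulate the local sampling noise and the errors of the inner solves over all iterations. We arrange the comparisons in a binary tree instead. Such trees are used for single-level gradient estimation in \cite{asi,arora}, and the same parent rule appears in \cite{qchen}.

Let $K=2^J$. For $1\le k<K$, the \emph{level} $j(k)$ is the largest $j$ such that $2^j$ divides $k$, and the \emph{parent} of $k$ is $\pi(k)=k-2^{j(k)}$. The root $k=0$ has level $J$. Levels strictly increase from child to parent, and at most $K2^{-j}$ indices have level $j$. At iteration $k$, we match both residuals to those of the parent. We then add the measured change of $F^3$ to the parent's hypergradient estimate.

\subsection{Entire Procedure}\label{sec:par}

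Algorithm~\ref{alg} combines these parts with normalized outer steps, as in \cite{spider}. Put $\delta=\sqrt\epsilon/14$, and let $K=2^J$ be the least power of two with $K\ge L\Delta/\delta^2$. Given an initial guess $y^{\rm in}$, choose any numbers
\[
\Gamma_0\ge\max\{\Gamma(x^0),c_1\sigma_{g,0}\},\qquad E_0\ge c_1\|\nabla_yg(x^0,y^{\rm in})\|+\kappa\ell_{f,0},\qquad \bar\Gamma\ge\sup_{\|x-x^0\|\le2\Delta/\delta}\Gamma(x).
\]
The first two concern only the starting point. \emph{The choice $\bar\Gamma=\infty$ is always allowed, and it is the main case.} For $0\le j<J$ set
\begin{align*}
A_j&=\min\{\sqrt\chi\,2^j\delta,2\bar\Gamma\}+4\kappa\delta, & D_j&=2\tilde\sigma+\min\{\nu2^j\delta,2c_1\sigma_{g,1}\}+4\nu\delta, & B_j&=(2^j+5\kappa)\delta,\\
A_J&=\Gamma_0+4\kappa\delta, & D_J&=\tilde\sigma+\Gamma_0+4\nu\delta, & B_J&=E_0+\delta .
\end{align*}
These control the client noise, the data noise and the initial mismatch at each level. Let $Z_A=\sum_{j=0}^J(2^{-j}A_j^2)^{1/3}$ and $Z_D=\sum_{j=0}^J(2^{-j}D_j^2)^{1/3}$. For $0\le j\le J$ define
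\begin{gather*}
\delta_j=\frac\delta3\bigg(\frac{(2^{-j}A_j^2)^{1/3}}{Z_A}+\frac{(2^{-j}D_j^2)^{1/3}}{Z_D}+2^{-j-1}\bigg),\qquad N_j=\Big\lceil\log_2\frac{B_j}{\delta_j}\Big\rceil,\\
b_j(r)=50(A_j/r+\kappa)^2,\qquad M_j(r)=50(D_j/r+\nu)^2 .
\end{gather*}
Note that $\sum_j\delta_j\le\delta$ and $N_j\ge1$.

\begin{algorithm}[t]
\caption{Federated Dyadic Residual Tracking (FedDRT)}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE $j=j(k)$
\STATE If $k=0$, set $\bar w=\varnothing$, $\bar h=0$ and $w=(x^0,y^{\rm in},0)$
\STATE If $k>0$, set $\bar w=w^{\pi(k)}$, $\bar h=h^{\pi(k)}$ and $w=(x^k,y^{\pi(k)},v^{\pi(k)})$
\FOR{$a=1,2$}
\FOR{$r=2^{N_j}\delta_j,\ 2^{N_j-1}\delta_j,\ \dots,\ 2\delta_j$}
\STATE $\rho=\Diff^a(w,\bar w;b_j(r),M_j(r))$, then $w\leftarrow\Shift^a(w,\rho)$
\ENDFOR
\ENDFOR
\STATE $w^k=(x^k,y^k,v^k)=w$ and $h^k=\bar h+\Diff^3(w,\bar w;b_j(\delta_j),M_j(\delta_j))$
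\STATE $x^{k+1}=x^k-(\delta/L)\,h^k/\|h^k\|$, with no move if $h^k=0$
\ENDFOR
\STATE \textbf{Output} $x^{\hat k}$, where $\hat k$ is uniform over the $K/2$ indices with the smallest $\|h^k\|$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

Assumptions~\ref{a:lip} to~\ref{a:noise} and $0<\epsilon\le L\Delta$ are in force throughout this section. The first proposition explains the scaling of the residuals.

\begin{proposition}\label{p:bias}
For every $w=(x,y,v)$, we have $\|F^3(w)-\nabla\Phi(x)\|\le\|F^1(w)\|+\|F^2(w)\|$.
\end{proposition}

The next proposition takes the place of \eqref{eq:bh}. It shows that smoothness limits how fast heterogeneity can build up along the solution map.

\begin{proposition}\label{p:growth}
The hypergradient $\nabla\Phi$ is $L$-Lipschitz. For all $x,x'$ and $a\in\{1,2,3\}$,
\[
\rms\big(F_i^a(w^*(x))-F_i^a(w^*(x'))\big)\le\sqrt\chi\,L\|x-x'\| .
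\]
\end{proposition}

Together with the tree structure, these bounds keep the estimator accurate over the whole run.

\begin{proposition}\label{p:track}
For every $0\le k<K$, Algorithm~\ref{alg} satisfies $\nE{h^k-\nabla\Phi(x^k)}\le3\delta$.
\end{proposition}

We can now state the convergence result. Let $T=L\Delta/\epsilon$, $T_0=\log(2+E_0/\sqrt\epsilon)$ and $\widetilde T=(T+T_0)\log^2(2\kappa)$.

\begin{theorem}\label{thm:upper}
For all $m$ and $n$, the output of Algorithm~\ref{alg} is an $\epsilon$-accurate stationary point. The number of rounds is $\cO(\mathcal R)$, where
\[
\mathcal R=\frac1n\bigg(\min\Big\{\chi T^2,\ \frac{\sqrt\chi\,\bar\Gamma T}{\sqrt\epsilon}\Big\}+\frac{\Gamma_0^2}{\epsilon}+\kappa^3\widetilde T\bigg)+\sqrt\kappa\,\widetilde T .
\]
The sample complexity is
\[
\cO\bigg(\mathcal R+\frac1n\Big(\frac{\tilde\sigma^2T}{\epsilon}+\min\Big\{\nu^2T^2,\ \frac{\nu c_1\sigma_{g,1}T}{\sqrt\epsilon}\Big\}+\kappa\nu^2\widetilde T\Big)\bigg).
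\]
Both costs are deterministic, and the hidden constants are universal.
\end{theorem}

With $\bar\Gamma=\infty$, every term of $\mathcal R$ other than $\chi T^2/n$ is of order $1/\epsilon$. One may also take $\Gamma_0=\sqrt\chi L\Delta/\sqrt\epsilon$ without changing the order of the leading term. This choice is valid for any fixed instance once $\epsilon$ is small, so the heterogeneity then need not be known.

\begin{remark}
$\Diff$ evaluates one sample at two points, but this can be avoided. For $a=2,3$, independent samples obey the same bound in Lemma~\ref{le:var}, and inside $\Shift^2$ the difference is a single Hessian-vector product. For $a=1$, one can use two independent gradients or, as in \cite{arjevani}, one Hessian-vector product at a uniform point of the segment. The latter obeys the bound in (P5) below with $\sigma_{g,2}+\ell$ in place of $\sigma_{g,2}$. Replace $\nu$ by $\nu+\kappa$ everywhere except in $\tilde\sigma$. Use the product inside $\Shift^1$ and at the levels where the first entry attains the minimum in $D_j$. The proof then applies as written, and Corollary~\ref{cor} is unchanged.
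\end{remark}

The terms $\chi T^2$, $\Gamma_0^2/\epsilon$ and $\nu^2T^2$ are all necessary.

\begin{theorem}\label{thm:lower}
Fix $\ell_{f,0},\ell_{f,1},\ell,\ell_{g,2},\mu,\Delta$ with $\kappa\ge16$, and fix $\chi\in\{\kappa,\kappa^2\}$. There are a universal $c>0$ and an $\epsilon_0>0$, depending only on the fixed constants, such that the following holds for $\epsilon\le\epsilon_0$ and $\Gamma_0\ge8\kappa\sqrt\epsilon$. Consider a randomized algorithm that outputs an $\epsilon$-accurate stationary point on every $m$-client instance with these constants, $d_x=1$, $d_y=2$ and $\Gamma(x^0)\le\Gamma_0$. It may select clients adaptively.
\begin{enumerate}
\item[(a)] Suppose that it contacts at most $N$ clients, each of which reveals $f_i$ and $g_i$ completely. If $m\ge1152\chi$, then $N\ge c\min\{m,\chi T^2\}$. If $m\ge\chi T^2+\Gamma_0^2/\epsilon$, then $N\ge c(\chi T^2+\Gamma_0^2/\epsilon)$.
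\item[(b)] Suppose that $\sigma_{g,1}=\infty$ and that the algorithm observes at most $N$ sample losses, each completely. Then $N\ge c\nu^2T^2$.
\end{enumerate}
For $\chi=\kappa$, the instances used in (a) satisfy Assumptions 1--4 of \cite{huang}.
\end{theorem}

Suppose that $T\ge\max\{T_0,\kappa^2\log^2(2\kappa)\}$, which holds for small $\epsilon$, and that $n\le\chi T/(\sqrt\kappa\log^2(2\kappa))$. For large populations, the two theorems then show that the optimal number of rounds is
\[
\Theta\bigg(\frac{\chi L^2\Delta^2}{n\epsilon^2}+\frac{\Gamma_0^2}{n\epsilon}\bigg).
\]
Neither local computation nor longer messages can reduce it.

To compare with \cite{huang}, we use the normalization in which $\ell_{f,0},\ell_{f,1},\ell,\ell_{g,2},\sigma_f,\sigma_{g,2},\Delta$ are $\Theta(1)$. We also take $\sigma_{g,0}$, $\|\nabla_yg(x^0,y^{\rm in})\|$, and the two standard deviations on the right of \eqref{eq:Gamma} at $x^0$ to be $\cO(1)$.

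\begin{corollary}\label{cor}
In this normalization, let $\epsilon\le1$ and $Q=\kappa^{7/2}\log^2(2\kappa)/\epsilon$.
\begin{enumerate}
\item[(i)] The number of rounds and the sample complexity are $\cO(\kappa^8\epsilon^{-2}/n+Q)$.
\item[(ii)] If every $g_i(x,\cdot)$ is convex and $\sigma_{g,1}=\cO(1)$, both are $\cO(\kappa^7\epsilon^{-2}/n+Q)$.
\item[(iii)] If, in addition, every $f_i$ is $\ell_{f,0}$-Lipschitz and \eqref{eq:bh} holds with $\sigma_g=\cO(1)$, the number of rounds is $\cO(\kappa^{13/2}\epsilon^{-3/2}/n+Q)$, with the sample complexity of (ii).
\end{enumerate}
For small $\epsilon$ and large $m$, the first terms in (i) and (ii) are optimal.
\end{corollary}

Part (ii) says that $R$ rounds give $\E\|\nabla\Phi\|^2=\cO\big(\kappa^{7/2}/\sqrt{nR}+\kappa^{7/2}\log^2(2\kappa)/R\big)$, once this quantity is below a constant. Theorem~\ref{thm:upper} also interpolates between (ii) and (iii). If $\Gamma(x)=\cO(1+\|x-x^0\|^\alpha)$ with $\alpha\in[0,1]$, then $\cO(\epsilon^{-(3+\alpha)/2}/n+\epsilon^{-1})$ rounds suffice.

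\section{Conclusion}

Linear speedup in federated bilevel learning needs neither bounded heterogeneity nor a pass over all clients. For large populations, the leading number of client participations is $\Theta(\kappa T^2)$ when the lower-level losses are convex, and $\Theta(\kappa^2T^2)$ when only their average is. We have not proved optimality of the additive term $\sqrt\kappa\,\widetilde T$, or of the bounds for finite $\bar\Gamma$. The numerical constants are not optimized, and we report no experiments.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Supporting Lemmas}

We use five direct consequences of the assumptions.
\begin{itemize}
\item[(P1)] $F_i^1$ does not depend on $v$, and it is Lipschitz in $z$ with constant $c_1\ell=L/2$.
\item[(P2)] $F_i^2/\kappa$ and $F_i^3$ are $\ell$-Lipschitz in $v$. They are $\Lambda$-Lipschitz in $z$ whenever $\|v\|\le\ell_{f,0}/\mu$. Every $v^*(x)$ satisfies this bound.
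\item[(P3)] For $a\in\{1,2\}$, the map $F_i^a/c_a$ is the gradient of an $\ell$-smooth function of the active block. This function is convex if $g_i$ is convex in $y$, and its average over $i$ is $\mu$-strongly convex.
\item[(P4)] The map $y^*$ is $\kappa$-Lipschitz, because $\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yg(x,y^*(x'))\|\le\ell\|x-x'\|$. Hence $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz.
\item[(P5)] The noise $\mathsf n(z)=\nabla_yg_i(z;\zeta)-\nabla_yg_i(z)$ satisfies $\nE{\mathsf n(z)-\mathsf n(z')}\le\sigma_{g,2}\|z-z'\|$. To see this, integrate the Hessian noise along the segment and apply Minkowski's inequality.
\end{itemize}
Put $e^1(w)=\|F^1(w)\|$ and $e^2(w)=e^3(w)=\|F^1(w)\|+\|F^2(w)\|$.

\begin{lemma}\label{le:res}
For all $w=(x,y,v)$, $\bar w=(\bar x,\bar y,\bar v)$, $i$ and $a$,
\begin{align}
2\kappa\Lambda\|y-y^*(x)\|&\le e^1(w),\label{eq:r1}\\
\ell\|v-v^*(x)\|+\Lambda\|y-y^*(x)\|&\le e^2(w),\label{eq:r2}\\
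\|F_i^a(w)-F_i^a(w^*(x))\|&\le\kappa e^a(w),\label{eq:r3}\\
2\kappa\Lambda\|z-\bar z\|&\le L\|x-\bar x\|+e^1(w)+e^1(\bar w).\label{eq:r4}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:r1} follows from strong convexity, since $c_1\mu=2\kappa\Lambda$. Next, $c_2\mu=\ell$ and $F^2(w^*(x))=0$. Thus (P3) and (P2) give
\[
\ell\|v-v^*(x)\|\le\|F^2(z,v)-F^2(z,v^*(x))\|\le\|F^2(w)\|+\kappa\Lambda\|y-y^*(x)\| .
\]
Adding $\Lambda\|y-y^*(x)\|$ and using \eqref{eq:r1} proves \eqref{eq:r2}. Inequality \eqref{eq:r3} follows from (P1) and \eqref{eq:r1} when $a=1$, and from (P2) and \eqref{eq:r2} when $a=2,3$. Finally, \eqref{eq:r4} follows from (P4) and \eqref{eq:r1}.
\end{proof}

\begin{lemma}\label{le:shift}
For fixed $w$, $\rho$ and $a\in\{1,2\}$, the point $w^+=\Shift^a(w,\rho)$ satisfies
\[
\E\|F^a(w^+)-F^a(w)+\rho\|^2\le\|\rho\|^2/16 .
\]
\end{lemma}
\begin{proof}
By (P3), there is an $\ell$-smooth, $\mu$-strongly convex function $\psi$ with $c_a\nabla\psi(u')=F^a(w[u'])-F^a(w)+\rho$. Let $u^*$ be its minimizer, and normalize $\psi(u^*)=0$. The estimate $\hat g_t$ is conditionally unbiased for $\nabla\psi(p_t)$. In \eqref{eq:var} we have $\mathsf A\le c_a\ell\|p_t-u\|$ and $\mathsf D\le c_a\sigma_{g,2}\|p_t-u\|$. The latter bound is (P5) for $a=1$, and it follows from linearity in $v$ for $a=2$. So the conditional variance of $\hat g_t$ is at most $\theta\mu^2\|p_t-u\|^2/384$.

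Let $V_t=\psi(u_t)+\frac\mu2\|q_t-u^*\|^2$. First consider a step that uses the exact gradient $G=\nabla\psi(p_t)$, and call the resulting potential $V^+$. Put $d=(1-\theta)q_t+\theta p_t-u^*$. Smoothness and $\theta^2/\mu=1/\ell$ give
\[
V^+\le\psi(p_t)-\theta\langle G,d\rangle+\tfrac\mu2\|d\|^2 .
\]
Since $\theta d=(1-\theta)(p_t-u_t)+\theta(p_t-u^*)$, strong convexity gives
\[
\psi(p_t)-\theta\langle G,d\rangle\le(1-\theta)\psi(u_t)-\tfrac{\theta\mu}2\|p_t-u^*\|^2 .
\]
Also $\|d\|^2\le(1-\theta)\|q_t-u^*\|^2+\theta\|p_t-u^*\|^2$. Hence $V^+\le(1-\theta)V_t$.

By smoothness, the centered noise in $\hat g_t$ raises the expected potential by at most its variance times $\frac1{2\ell}+\frac{\theta^2}{2\mu}=\frac1\ell$. Moreover, $\|p_t-u^*\|^2\le2V_t/\mu$ and $\|u-u^*\|^2\le V_0/\mu$. Therefore
\[
\E V_{t+1}\le(1-\theta)\E V_t+\frac{\theta}{384\kappa}\big(4\E V_t+2V_0\big).
\]
Induction gives $\E V_t\le V_0$, and then $\E V_I\le\big((1-\theta)^I+\frac1{64\kappa}\big)V_0\le V_0/(32\kappa)$. The claim follows from $\|\nabla\psi(u_I)\|^2\le2\ell V_I$, $V_0\le\|\nabla\psi(u)\|^2/\mu$ and $c_a\nabla\psi(u)=\rho$.
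\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Proposition~\ref{p:bias}]
By Lemma~\ref{le:implicit} and (P2), the error is at most $\ell\|v-v^*(x)\|+\Lambda\|y-y^*(x)\|$. Apply \eqref{eq:r2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:growth}]
Write $w=w^*(x)$, $w'=w^*(x')$ and $d=\|x-x'\|$. For $a\in\{1,2\}$, let $u$ and $u'$ be the active blocks of $w$ and $w'$. Split
\[
F_i^a(w)-F_i^a(w')=P_i+P_i',\qquad P_i=F_i^a(w)-F_i^a(w[u']),\qquad P_i'=F_i^a(w[u'])-F_i^a(w').
\]
We have $\|P_i'\|\le Ld/2$, by (P1) if $a=1$ and by (P2) and (P4) if $a=2$. Because $F^a(w)=F^a(w')=0$, the mean $\bar P$ of the $P_i$ also has norm at most $Ld/2$. By (P3),
\begin{equation}\label{eq:uu}
c_a\mu\|u-u'\|\le\|\bar P\|\le Ld/2 .
\end{equation}
In general, smoothness gives $\rms(P_i)\le c_a\ell\|u-u'\|\le\kappa\|\bar P\|$. If every $g_i$ is convex in $y$, co-coercivity gives the better bound
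\[
\rms(P_i)^2\le c_a\ell\langle\bar P,u-u'\rangle\le\kappa\|\bar P\|^2 .
\]
In both cases $\rms(P_i+P_i')\le(\sqrt\chi+1)Ld/2\le\sqrt\chi Ld$.

For $a=3$, combine (P2), (P4) and the case $a=2$ of \eqref{eq:uu} to obtain $\|F_i^3(w)-F_i^3(w')\|\le2\kappa\Lambda d+Ld/2\le Ld$. Averaging over $i$ shows that $\nabla\Phi$ is $L$-Lipschitz.
\end{proof}

The proof of Proposition~\ref{p:track} needs bounds on the two quantities in \eqref{eq:var}.

\begin{lemma}\label{le:var}
Consider a call $\Diff^a(w,\bar w;b,M)$, and put $e=e^a(w)+e^a(\bar w)$. If $\bar w\ne\varnothing$ and $d=\|x-\bar x\|$, then
\[
\mathsf A\le\min\{\sqrt\chi Ld,\ \Gamma(x)+\Gamma(\bar x)\}+\kappa e,\qquad
\mathsf D\le2\tilde\sigma+\min\{\nu Ld,\ 2c_1\sigma_{g,1}\}+\nu e .
\]
If $\bar w=\varnothing$ and $x=x^0$, then $\mathsf A\le\Gamma_0+\kappa e$ and $\mathsf D\le\tilde\sigma+\Gamma_0+\nu e$.
\end{lemma}
\begin{proof}
The functional $\sd$ is a seminorm and is at most $\rms$. By \eqref{eq:r3}, replacing $w$ and $\bar w$ by $w^*(x)$ and $w^*(\bar x)$ changes $\mathsf A$ by at most $\kappa e$. The bounds on $\mathsf A$ now follow from Proposition~\ref{p:growth} and the definition of $\Gamma$.

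For $a=2,3$, the noise in $F_i^a(w;\xi,\zeta)$ has root mean square at most $\kappa(\sigma_f+\sigma_{g,2}\|v\|)$. By \eqref{eq:r2}, this is at most $\tilde\sigma+\nu e^a(w)$. Add the same bound at $\bar w$ if $\bar w\ne\varnothing$.

For $a=1$ and $\bar w\neq\varnothing$, we have $\mathsf D\le2c_1\sigma_{g,1}$. By (P5) and \eqref{eq:r4}, we also have $\mathsf D\le c_1\sigma_{g,2}\|z-\bar z\|\le\nu(Ld+e)$. If $\bar w=\varnothing$, apply (P5) with $z'=(x^0,y^*(x^0))$ and use \eqref{eq:r1}. This gives $\mathsf D\le c_1\sigma_{g,0}+\nu e$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:track}]
Let $j$, $\bar w$ and $\bar h$ be as in iteration $k$ of Algorithm~\ref{alg}. We show by induction on $k$ that
\begin{equation}\label{eq:edge}
\nE{F^a(w^k)-F^a(\bar w)}\le\delta_j\quad(a=1,2),\qquad
\nE{(h^k-F^3(w^k))-(\bar h-F^3(\bar w))}\le\delta_j .
\end{equation}
The path from $k$ to the root contains each level at most once, and $\sum_j\delta_j\le\delta$. Summing each bound in \eqref{eq:edge} along this path therefore gives the corresponding bound in
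\begin{equation}\label{eq:node}
\nE{F^1(w^k)}\le\delta,\qquad\nE{F^2(w^k)}\le\delta,\qquad\nE{h^k-F^3(w^k)}\le\delta .
\end{equation}
By Proposition~\ref{p:bias}, these imply the claim.

Fix $k$, and assume \eqref{eq:edge} for all smaller indices. Outer steps have length at most $\delta/L$. Hence all iterates lie within $K\delta/L\le2\Delta/\delta$ of $x^0$, and $L\|x^k-x^{\pi(k)}\|\le2^j\delta$ for $k>0$. We treat $a=1$ first and $a=2$ second. The second loop does not change $F^1(w)$, so during that loop we already know that $\nE{F^1(w)}\le\delta$. Write $R(w)=F^a(w)-F^a(\bar w)$.

\emph{Start of a loop.} We check that $\nE{R(w)}\le B_j\le2^{N_j}\delta_j$.
\begin{itemize}
\item If $k=0$ and $a=1$, then $\|R(w)\|\le E_0$.
\item If $k=0$ and $a=2$, then $v=0$, and \eqref{eq:r1} gives $\|R(w)\|=\kappa\|\nabla_yf(z)\|\le\kappa\ell_{f,0}+e^1(w)/2$.
\item If $k>0$ and $a=1$, then (P1) gives $\|R(w)\|\le2^{j-1}\delta$.
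\item If $k>0$ and $a=2$, then $v=\bar v$. Passing through $v^*(\bar x)$ and using (P2), \eqref{eq:r2} and \eqref{eq:r4}, we get
\[
\|R(w)\|\le2\kappa\ell\|\bar v-v^*(\bar x)\|+\kappa\Lambda\|z-\bar z\|\le2\kappa e^2(\bar w)+\tfrac12\big(2^j\delta+e^1(w)+e^1(\bar w)\big).
\]
Thus $\nE{R(w)}\le(4\kappa+2^{j-1}+1)\delta\le B_j$.
\end{itemize}

\emph{One stage.} Suppose that $\nE{R(w)}\le r$ when the stage with tolerance $r$ begins. Then $\nE{e^a(\bar w)}\le2\delta$ and $\nE{e^a(w)}\le2\delta+r$. Lemma~\ref{le:var} yields
\begin{equation}\label{eq:AD}
\nE{\mathsf A}\le A_j+\kappa r,\qquad\nE{\mathsf D}\le D_j+\nu r .
\end{equation}
By \eqref{eq:var} and the choice of $b_j(r)$ and $M_j(r)$, we have $\E\|\rho-R(w)\|^2\le r^2/25$. In particular, $\nE{\rho}\le6r/5$. Applying Lemma~\ref{le:shift} conditionally on the past, the new point $w^+$ satisfies
\[
\nE{R(w^+)}\le\nE{R(w)-\rho}+\tfrac14\nE{\rho}\le\frac r5+\frac{3r}{10}=\frac r2 .
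\]
The last stage has $r=2\delta_j$, which proves the first two bounds in \eqref{eq:edge}.

\emph{The hypergradient.} Now $\nE{e^3(w^k)}\le2\delta$ and $\nE{e^3(\bar w)}\le2\delta$. So \eqref{eq:AD} holds for $a=3$ with $r=\delta_j$, and the call to $\Diff^3$ has root mean square error at most $\delta_j/5$. This proves the last bound in \eqref{eq:edge}.
\end{proof}

\section{Convergence Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
\emph{Accuracy.} Let $\varepsilon_k=\|h^k-\nabla\Phi(x^k)\|$. Since $\Phi$ is $L$-smooth,
\[
\Phi(x^{k+1})\le\Phi(x^k)-\frac\delta L\Big(\|h^k\|-\varepsilon_k-\frac\delta2\Big).
\]
This also holds when $h^k=0$. Sum over $k$ and use $K\ge L\Delta/\delta^2$. On every sample path,
\[
H:=\frac1K\sum_{k<K}\|h^k\|\le\frac{3\delta}2+\frac1K\sum_{k<K}\varepsilon_k .
\]
Proposition~\ref{p:track} gives $\nE{H}\le9\delta/2$. The output rule ensures that $\|h^{\hat k}\|\le2H$ and $\E\varepsilon_{\hat k}^2\le\frac2K\sum_k\E\varepsilon_k^2\le18\delta^2$. Hence
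\[
\nE{\nabla\Phi(x^{\hat k})}\le(9+\sqrt{18})\delta\le14\delta=\sqrt\epsilon .
\]

\emph{Cost of a call.} A call to $\Diff$ with parameters $(b,M)$ takes at most $b/n+1$ rounds, and it adds at most $(M+b)/n+1$ to the sample complexity. It remains to bound the number of calls and the sums of their parameters. Note that $K=\Theta(T)$.

\emph{Calls inside $\Shift$.} Since $\delta_j\ge2^{-j}\delta/6$, we have $N_j=\cO(j+\log(2\kappa))$ for $j<J$, and $N_J=\cO(J+T_0)$. The total number of stages is at most
\[
2\sum_{j=0}^JK2^{-j}N_j=\cO\big(T\log(2\kappa)+T_0\big).
\]
Each stage makes $I+1$ calls, so there are $\cO(\sqrt\kappa\,\widetilde T)$ calls in all. Those inside $\Shift$ have $\sum b=\cO(\kappa^3\widetilde T)$ and $\sum M=\cO(\kappa\nu^2\widetilde T)$.

\emph{The remaining calls.} At an index of level $j$, the tolerances form a geometric sequence. So these calls have $\sum b=\cO(A_j^2/\delta_j^2+\kappa^2N_j)$ and $\sum M=\cO(D_j^2/\delta_j^2+\nu^2N_j)$. The terms with $N_j$ are dominated by the cost of $\Shift$. By the definition of $\delta_j$,
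\begin{equation}\label{eq:cost}
\sum_{j=0}^JK2^{-j}\frac{A_j^2}{\delta_j^2}\le\frac{9KZ_A^3}{\delta^2},\qquad
\sum_{j=0}^JK2^{-j}\frac{D_j^2}{\delta_j^2}\le\frac{9KZ_D^3}{\delta^2}.
\end{equation}
For $X>0$ and $X'\in(0,\infty]$,
\[
\Big(\sum_{j<J}\min\{X2^j,X'2^{-j}\}^{1/3}\Big)^3=\cO\big(\min\{XK,\sqrt{XX'}\}\big).
\]
The first bound comes from summing the increasing geometric series. The second comes from splitting the sum at $2^j=\sqrt{X'/X}$. Since $t\mapsto t^{2/3}$ is subadditive, it follows that
\begin{align*}
Z_A^3&=\cO\big(\min\{\chi\delta^2K,\ \sqrt\chi\,\delta\bar\Gamma\}+\Gamma_0^2/K+\kappa^2\delta^2\big),\\
Z_D^3&=\cO\big(\tilde\sigma^2+\min\{\nu^2\delta^2K,\ \nu\delta c_1\sigma_{g,1}\}+\Gamma_0^2/K+\nu^2\delta^2\big).
\end{align*}
Substituting these into \eqref{eq:cost} gives both cost bounds.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
In the stated normalization, $\Lambda$ and $\nu$ are $\Theta(\kappa)$, $\tilde\sigma=\Theta(\kappa^2)$, and $c_1$ and $L$ are $\Theta(\kappa^3)$. By \eqref{eq:Gamma}, we may take $\Gamma_0$ and $E_0$ to be $\cO(\kappa^3)$. Thus $T=\Theta(\kappa^3/\epsilon)$, $T_0=\cO(T)$ and $\sqrt\kappa\,\widetilde T=\cO(Q)$. The terms $\Gamma_0^2/\epsilon$, $\kappa^3\widetilde T$ and $\kappa\nu^2\widetilde T$ are $\cO(\kappa^{13/2}/\epsilon)$, and $\tilde\sigma^2T/\epsilon=\cO(\kappa^7/\epsilon^2)$.

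For (i), both $\chi T^2$ and $\nu^2T^2$ are $\cO(\kappa^8/\epsilon^2)$. For (ii), $\chi T^2=\cO(\kappa^7/\epsilon^2)$ and $\nu c_1\sigma_{g,1}T/\sqrt\epsilon=\cO(\kappa^7/\epsilon^{3/2})$. For (iii), inequality \eqref{eq:Gamma} allows $\bar\Gamma=\cO(\kappa^3)$. Optimality follows from Theorem~\ref{thm:lower}, because a round contacts at most $n$ clients and uses at least one sample from each.
\end{proof}

\section{Lower Bound Proofs}

The hard hyper-objective has a long, gentle slope that ends in a sharp minimum. Locating the minimum requires a parameter of the average lower-level loss to accuracy $\cO(1/T)$.

Let $\varphi(t)=(1-t^2/4)_+^4$. This function is $C^3$, even and nonincreasing in $|t|$. It vanishes for $|t|\ge2$, and $|\varphi'(t)|\ge|t|/2$ for $|t|\le1$. Fix a smooth, compactly supported function $\eta$ with $\eta(t)=t$ on $[-1,1]$. Choose a universal $c_0\in(0,1]$ such that the second and third derivatives of $W(t_1,t_2)=c_0\varphi(t_1)\eta(t_2)$ have norm at most one. Put
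\[
C_1=2^{23}/c_0,\qquad\gamma=128\sqrt\epsilon/\kappa,\qquad s=\gamma/\ell_{f,1},\qquad Y=\Delta/(2\gamma).
\]
Choose $\epsilon_0$ so that, for all $\epsilon\le\epsilon_0$,
\[
\gamma\le\ell_{f,0}/2,\qquad\ell_{g,2}s\le\mu,\qquad Y\ge4s,\qquad\Lambda s^2\le\Delta/4,\qquad T\ge32C_1 .
\]
Let $\mathcal H$ be the Huber function with $\mathcal H(0)=0$ and $\mathcal H'(t)=\operatorname{sign}(t)\min\{\gamma,\ell_{f,1}|t|\}$. We take $x^0=0$. All clients have the same upper-level loss $f$, and the lower-level losses come from a two-parameter family:
\begin{align*}
f(x,y)&=\mathcal H(y_1-Y)+\frac{\ell_{f,0}}2y_2,\\
G_{\alpha,\beta}(x,y)&=\frac{\mu\alpha}2y_1^2+\Big(\mu Y\beta-\frac\ell4x\Big)y_1+\mu y_2^2+\ell_{g,2}s^3\,W\Big(\frac{y_1-Y}s,\frac{y_2}s\Big).
\end{align*}
The function $f$ is $\ell_{f,0}$-Lipschitz and $\ell_{f,1}$-smooth. The last term of $G_{\alpha,\beta}$ has an $\ell_{g,2}$-Lipschitz Hessian of norm at most $\mu$. Consequently $G_{\alpha,\beta}$ is $\ell$-smooth if $|\alpha|\le\kappa/2$, and it is $\mu$-strongly convex in $y$ if $\alpha\ge2$. Averaging members of the family averages their parameters.

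\begin{lemma}\label{le:hard}
Let $g=G_{\alpha,\beta}$ with $2\le\alpha\le6$ and $|\beta|\le1$. Then $\Phi(0)-\inf\Phi\le\Delta$, and
\[
|\Phi'(x)|<4\sqrt\epsilon\quad\Longrightarrow\quad\Big|\frac{64\sqrt\epsilon}{\Delta}x-(\alpha+\beta)\Big|<\frac{C_1}T .
\]
\end{lemma}
\begin{proof}
For fixed $y_1$, consider $y_2=-\frac{c_0\ell_{g,2}s^2}{2\mu}\varphi(\frac{y_1-Y}s)$. It satisfies $|y_2|\le s/2$, so $\eta'(y_2/s)=1$ and $\partial_{y_2}g=0$. By strong convexity it is the minimizer in $y_2$. Therefore $\Phi(x)=P(y_1^*(x))$, where
\[
P(t)=\mathcal H(t-Y)-\frac{c_0\ell_{f,0}\ell_{g,2}s^2}{4\mu}\,\varphi\Big(\frac{t-Y}s\Big).
\]
Both terms of $P$ are nondecreasing in $|t-Y|$. Treating $|t-Y|\le s$ and $|t-Y|>s$ separately gives
\[
|P'(t)|\ge\min\{\gamma,\ c_0\Lambda|t-Y|/8\}.
\]
The point $(-Y\beta/\alpha,0)$ has first coordinate in $[-Y/2,Y/2]$, where the term with $W$ and its gradient vanish. So this point is $y^*(0)$, and $\Phi(0)-\inf\Phi\le\frac32\gamma Y+\Lambda s^2\le\Delta$.

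Since $\varphi'(0)=0$, we have $y_1^*(x_*)=Y$ at
\[
x_*=\frac{4Y(\alpha+\beta)}{\kappa}=\frac{(\alpha+\beta)\Delta}{64\sqrt\epsilon}.
\]
Since $\nabla^2_{yy}g$ has eigenvalues in $[\mu,7\mu]$, implicit differentiation gives $\frac{d}{dx}y_1^*=\frac\ell4[(\nabla^2_{yy}g)^{-1}]_{11}\ge\kappa/32$. Hence
\[
|\Phi'(x)|\ge\frac\kappa{32}\min\Big\{\gamma,\ \frac{c_0\Lambda}8\cdot\frac\kappa{32}|x-x_*|\Big\}=\min\big\{4\sqrt\epsilon,\ 2^{-15}c_0L|x-x_*|\big\},
\]
which proves the implication.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method.

\emph{A testing bound.} Take $\lambda>0$ and $0<p\le1/2$, and put
\[
V=\lambda^2p,\qquad\tau=\max\{4C_1/T,\ 24\sqrt{V/m}\}.
\]
Suppose that $\tau\le\min\{1/2,\lambda p\}$. Let $U_1,\dots,U_m$ be i.i.d.\ Bernoulli variables, with mean $p$ under one hypothesis and mean $p+\tau/\lambda\le2p$ under the other. Put $X_i=\lambda(U_i-p)$. We use either the instance $g_i=G_{4+X_i,0}$ with $\lambda\le\kappa/4$, or the instance $g_i=G_{4,X_i}$. In both, every $g_i$ is $\ell$-smooth because $\kappa\ge16$.

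The average $\bar X$ has mean $0$ or $\tau$, and its variance is at most $2V/m$. By Chebyshev's inequality, $|\bar X-\E\bar X|\le\tau/4$ with probability at least $15/16$. On this event $|\bar X|\le1$, so Lemma~\ref{le:hard} applies with $\alpha+\beta=4+\bar X$. We verify below that the instance then belongs to the stated class. On other instances, we stop the algorithm after $N$ contacts and use an arbitrary output if it has none.

On every instance in the class, Markov's inequality gives $|\Phi'(\hat x)|<4\sqrt\epsilon$ with probability at least $15/16$. Under either hypothesis, the statistic $64\sqrt\epsilon\,\hat x/\Delta-4$ is therefore at distance less than $\tau/2$ from $\E\bar X$ with probability at least $7/8$. So the two laws of $\hat x$ have total variation distance at least $3/4$. By Pinsker's inequality, their Kullback--Leibler divergence exceeds one.

Whichever new client is selected, its bit is independent of the bits already seen. The output is thus a function of $N$ i.i.d.\ bits and of independent randomness. Bounding the divergence of each bit by the $\chi^2$-divergence gives
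\begin{equation}\label{eq:test}
1\le N\,\frac{(\tau/\lambda)^2}{p(1-p)}\le\frac{2N\tau^2}V,\qquad\text{and so}\qquad N=\Omega\big(\min\{m,VT^2\}\big).
\end{equation}

\emph{Part (a), heterogeneous curvature.} Take $g_i=G_{4+X_i,0}$, $\lambda=\kappa/4$ and $p=\chi/(2\kappa^2)$. Then $V=\chi/32$ and $\lambda p\ge1/8$. The conditions $m\ge1152\chi$ and $T\ge32C_1$ give $\tau\le1/8$. If $\chi=\kappa$, then $4+X_i\ge4-1/8$, so every $g_i$ is $\mu$-strongly convex in $y$.

At $x^0=0$ we have $y^*=0$ and $v_1^*=-\gamma/(\mu\alpha)$, where $\alpha=4+\bar X\ge2$. The maps $F_i^1$ and $F_i^3$ agree across clients at $w^*(0)$. The map $F_i^2$ varies only through the term $\kappa\mu X_iv_1^*$. Since $\sd(X_i)\le\lambda/2$,
\[
\Gamma(0)\le\kappa\cdot\frac\kappa8\cdot\frac\gamma2=8\kappa\sqrt\epsilon\le\Gamma_0 .
\]
Now \eqref{eq:test} gives $N=\Omega(\min\{m,\chi T^2\})$.

\emph{Part (a), initial heterogeneity.} Let $m\ge\chi T^2+\Gamma_0^2/\epsilon$. If $\Gamma_0^2/\epsilon\le\chi T^2$, the preceding bound suffices. Otherwise take $g_i=G_{4,X_i}$, $p=1/2$ and $\lambda=1024\Gamma_0/(T\sqrt\epsilon)\ge1$. Every $g_i$ is $\mu$-strongly convex in $y$, and only $F_i^1$ varies with $i$. Since $c_1\mu Y=T\sqrt\epsilon/512$, we have $\Gamma(0)\le c_1\mu Y\lambda/2=\Gamma_0$. The condition $m\ge\Gamma_0^2/\epsilon$ gives $\tau=4C_1/T\le1/8$. As $VT^2=2^{19}\Gamma_0^2/\epsilon$, the bound \eqref{eq:test} yields $N=\Omega(\Gamma_0^2/\epsilon)$.

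\emph{Part (b).} Give every client the sample loss $G_{\alpha+\nu\zeta,0}$, where $\zeta$ is standard normal, $\alpha\in\{4,4+\tau\}$ and $\tau=2C_1/T$. The Hessian noise has mean square $\mu^2\nu^2=\sigma_{g,2}^2$. The gradient noise vanishes at $(0,y^*(0))=0$, and $\Gamma\equiv0$. By Lemma~\ref{le:hard} and Markov's inequality, the output identifies $\alpha$ with probability at least $15/16$. Pinsker's inequality gives $N\tau^2/(2\nu^2)\ge1$, that is, $N=\Omega(\nu^2T^2)$.
\end{proof}

\end{document}
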